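# Short Proofs of the Bounds between the Optima of Dual Packing and Covering Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**: Aharoni, Erdős and Linial bounded the fractional matching number and the covering number of a hypergraph in terms of its matching number and its numbers of vertices and edges. We give short proofs of both bounds, together with their sharpness and their polynomial time versions. The first follows from a greedy matching and one chain of inequalities. For the second, an explicit hypergraph replaces the random one. It shows that this bound is sharp up to a constant factor in all ranges of the parameters, with repeated edges and isolated vertices allowed.

## Introduction

A packing program and its dual covering program have the same rational optimum, but their integral optima may be far apart. Aharoni, Erdős and Linial [AEL] measured this gap for $0-1$ programs. Their paper has two main results, and this note simplifies the proofs of both.

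Let $A$ be an $n\times m$ $0-1$ matrix with no zero column, and put

$$z=\max\{x\cdot 1: Ax\le 1,\ x\in\mathbb Z_+^m\},\qquad Z=\min\{x\cdot 1: xA\ge 1,\ x\in\mathbb Z_+^n\},$$

$$q=\max\{x\cdot 1: Ax\le 1,\ x\in\mathbb R_+^m\}.$$

We regard the rows as the vertices of a hypergraph and the columns as its edges. Equal columns count as different edges, and zero rows are permitted. Thus $z$, $Z$ and $q$ are the matching, covering and fractional matching numbers, and $z\le q\le Z$. Logarithms are natural.

There are two questions to answer.

1) How far above $z$ can $q$ lie, for a matrix of given dimensions?

2) How far above $z$ can $Z$ lie, for a matrix of given dimensions?

The first answer is Theorem 2 of [AEL].

**Theorem 1**: If $f$ is the size of a smallest edge, then

$$z\ \ge\ \frac{q^2}{n-\frac{f-1}{m}q^2}\ \ge\ \frac{q^2}{n}.$$

The first inequality is an equality for infinitely many matrices. A matching whose size is at least the middle term can be found in time polynomial in $m,n$.

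The second answer is Theorem 3 of [AEL], with a wider range of sharpness.

**Theorem 2**: Let

$$B(m,n,w)=\begin{cases}\min\left(n,\ 3\sqrt{nw\log\dfrac{m}{\sqrt{nw}}}\right)& m\ge e\sqrt{nw},\\[2mm] m& m<e\sqrt{nw}.\end{cases}$$

(i) $Z\le B(m,n,z)$.

(ii) Let $m,n,w$ be positive integers with $w\le n$, and let $B=B(m,n,w)$. There are $n\times m$ matrices $A,A'$ with

$$z(A)\le 5w,\quad Z(A)\ge B/5\qquad\text{and}\qquad z(A')\le w,\quad Z(A')\ge B/12 .$$

If $m<e\sqrt{nw}$, there is one with $z\le w$ and $Z\ge B/5$.

(iii) In time polynomial in $m,n$ one can find a matching and a cover whose sizes $y$ and $Y$ satisfy $Y\le B(m,n,y)$.

The constant $\varepsilon=1/5$ is misplaced in the sharpness clause of [AEL], which as printed gives no lower bound on $Z$. Guided by the proof there, we read the clause as $\varepsilon z(A)\le w$ and $Z(A)\ge\varepsilon B$. It is asserted for $m<e\sqrt{nw}$ and for $m>en$, and the range between is left open. Part (ii) includes that range. All comparisons here are with the conference version of [AEL].

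The original proof of Theorem 1 estimates the form $x^TA^TAx$ by the Motzkin–Straus theorem, and then extracts a matching by a separate weight shifting procedure. The proof below needs only the Cauchy–Schwarz inequality, and it produces the matching as it goes.

Its ingredients are known. Choosing small sets first gives a $\sqrt n$ approximation for set packing [HKT], and the same rule is used for disjoint paths in [KS]. Deleting one neighbourhood at a time is the greedy proof of Turán's theorem, whose weighted form is in [STY]. The closest work is that of Anegg, Angelidakis and Zenklusen [AAZ], who use the estimate (1) below to analyse both a random matching and a weighted greedy one. Theorem 1 can also be deduced from their results, although they do not state it. What we add is the ordering of the edges that reduces the whole proof to (1) and (2).

For the upper bound in Theorem 2 we keep the plan of [AEL]: cover the small edges by a matching, and the others greedily as in [Lo]. By building the entire matching first, we obtain (i) and (iii) together. No rule for switching between the two phases is needed, and there are no boundary cases.

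The larger saving is in (ii). In [AEL] the expected numbers of matchings and covers of a random hypergraph are estimated. We use a direct product of two familiar intersecting hypergraphs, for which both parameters can be read off. One factor, the dual of a complete graph, is the example of [AEL] for small $m$. The count we use is a case of the known inequality $Z(H\times H')\ge q(H)Z(H')$ (see [BS]), and a similar count is used for $d$-intervals in [I]. The other factor, the family of all $k$-subsets of a $(2k-1)$-set, is used in [BJS] for a related problem, inside a wreath product. The direct product has far fewer edges.

Apart from the existence of projective planes and the polynomial solvability of linear programs, the proofs quote nothing. Both use the following procedure.

**The greedy matching.** Suppose each edge $E$ has a cost $c(E)$. At stage $i$, choose a cheapest remaining edge $M_i$, and remove the class $C_i$ of all remaining edges that meet it, $M_i$ included. Stop when no edge remains. Then $M_1,\dots,M_y$ is a matching, so $y\le z$. The classes partition the edges, and

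$$c(M_i)\le c(E)\qquad\text{for all }E\in C_i .$$

**Proof of Theorem 1**: Let $x$ be a fractional matching of total weight $q$, and form the greedy matching for the cost

$$c(E)=|E|-(f-1)x_E .$$

At each vertex of $E$, the edges other than $E$ weigh at most $1-x_E$ in total. Hence the edges that meet $E$, including $E$ itself, weigh at most

$$x_E+|E|(1-x_E)\ \le\ c(E).\tag{1}$$

In particular, the weight $q_i$ of the class $C_i$ satisfies $q_i\le c(M_i)\le c(E)$ for every $E\in C_i$. Therefore

$$\frac{q^2}{y}\ \le\ \sum_{i=1}^y q_i^2\ \le\ \sum_E x_E\,c(E)\ =\ \sum_E x_E|E|-(f-1)\sum_E x_E^2\ \le\ n-(f-1)\frac{q^2}{m}.\tag{2}$$

Here we used Cauchy–Schwarz at both ends, and $\sum_E x_E|E|=1\cdot Ax\le n$. The right side of (2) is thus positive, and $y$ is at least the bound claimed for $z$.

For equality, take a projective plane with $f$ points on a line. Then $m=n=f^2-f+1$ and $z=1$. Also $q=n/f$, as the constant weights $1/f$ and the bound $\sum_E x_E|E|\le n$ show. So $q^2+(f-1)q^2/m=n(n+f-1)/f^2=n$, which is the required equality.

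To find the matching, compute $x$ by linear programming and run the greedy procedure. ∎

**Proof of Theorem 2**: For a given $w$ with $m\ge e\sqrt{nw}$ we write

$$s=\sqrt{nw},\qquad L=\log(m/s)\ge 1,\qquad g=s\sqrt L\ge s .$$

**Step a: the bound and the algorithm.** Form the greedy matching for the cost $|E|$, so that $|M_1|\le\dots\le|M_y|$. For each $j=0,\dots,y$, extend $M_1\cup\dots\cup M_j$ to a cover by repeatedly adding a vertex that lies in the most uncovered edges. Let $Y$ be the size of the smallest of these covers. All this takes polynomial time. We show that $Y\le B(m,n,w)$ for every $w\ge y$. The choices $w=z$ and $w=y$ then give (i) and (iii).

The cover for $j=0$ shows that $Y\le\min(m,n)$, so we may assume $m\ge e\sqrt{nw}$. Put $r=g/w$, and let $j$ be the number of $M_i$ of size at most $r$. Their union has at most $wr=g$ vertices, and it meets every edge of size at most $r$.

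The uncovered edges therefore have size greater than $r$. When $u$ of them remain, the next vertex covers at least $\max(1,ur/n)$ of them. If it leaves $u'$, then $\int_{u'}^{u}\min(1,\frac n{rv})\,dv\ge1$, because the integrand is nonincreasing. So the number of added vertices is at most

$$\int_0^m\min\Big(1,\frac n{rv}\Big)\,dv\ \le\ s+\frac nr\log\frac ms\ =\ s+g .$$

Thus $Y\le 2g+s\le 3g$.

**Step b: the example.** Let $k\ge1$ and $t\ge2$ be integers. Take as vertices all pairs $(P,j)$, where $P$ is a 2-subset of $[t]$ and $j\in[2k-1]$. For each $i\in[t]$ and each $k$-subset $S$ of $[2k-1]$, take the edge

$$E(i,S)=\{(P,j):\ i\in P,\ j\in S\}.$$

Any two edges $E(i,S)$ and $E(i',S')$ meet, since some $P$ contains $i$ and $i'$, and $S\cap S'\neq\emptyset$.

For each $i$, a cover contains at least $k$ vertices $(P,j)$ with $i\in P$. Otherwise these vertices would avoid a set $S$ of $k$ values of $j$, and $E(i,S)$ would be uncovered. Each vertex is counted for two values of $i$, so a cover has at least $kt/2$ vertices.

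Hence the disjoint union $H(a,k,t)$ of $a$ copies of this hypergraph has

$$a(2k-1)\binom t2\ \text{ vertices},\qquad at\binom{2k-1}k\ \text{ edges},\qquad z=a,\qquad Z\ge \frac{akt}2 .$$

**Step c: the choice of parameters.** To prove (ii) we need a matrix with $z\le a$ and $Z\ge T$, where

$$(a,T)=\begin{cases}(w,\ m/5)& m<e\sqrt{nw},\\ (5w,\ B/5)\ \text{ or }\ (w,\ B/12)& m\ge e\sqrt{nw}.\end{cases}$$

It is enough to use at most $n$ vertices and at most $m$ edges, since adding zero rows and repeating columns changes neither $z$ nor $Z$. In all cases $T\le\min(m,n)$, by $w\le n$ in the first range and by (3) below in the second. If $T\le a$, then $\lceil T\rceil$ disjoint singletons will do. So let $T>a$.

If $m<e\sqrt{nw}$, take $H(w,1,t)$ with $t=\lceil 2T/w\rceil$. It has $Z\ge T$ and $wt<3T<m$ edges. Its number of vertices is $wt(t-1)/2<3T^2/w<3e^2n/25<n$.

Now let $m\ge e\sqrt{nw}$, and put $\lambda=8T^2/(an)$. For both choices of $(a,T)$, the definition of $B$ gives

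$$T\le n/5,\qquad 4T\le 2.4\,s\sqrt L\le se^L=m,\qquad \lambda\le\tfrac{72}{125}L.\tag{3}$$

Take $H(a,k,t)$ with

$$t=\Big\lceil\min\Big(\frac n{4T},\ \frac{2T}a\Big)\Big\rceil\ge2,\qquad k=\Big\lceil\frac{2T}{at}\Big\rceil .$$

Then $2T\le akt\le4T$. The upper estimate follows from $at<2T+a$ if $k=1$, and from $k\le2(k-1)$ otherwise. So $Z\ge T$, and there are at most $akt(t-1)\le 4T\cdot\frac n{4T}=n$ vertices.

It remains to count the edges. If $k=1$, there are $at\le4T\le m$ of them. If $k\ge2$, then $t<2T/a$, so $t\ge n/(4T)$ and $k\le1+\lambda$. Also $\binom{2k-1}k\le3\cdot4^{k-2}$, since equality holds at $k=2$ and the successive ratios $(4k+2)/(k+1)$ are less than 4. As $4^{u-1}/u$ increases for $u\ge1$, the number of edges is at most

$$3T\,\frac{4^{k-1}}k\ \le\ 3T\,\frac{4^\lambda}{1+\lambda}\ \le\ 3T\,\frac{4^\lambda}{2\sqrt\lambda}\ =\ \frac32\sqrt{\frac{an}8}\;4^\lambda\ \le\ 1.2\,s\,e^{0.8L}\ \le\ se^L=m .$$

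The last two inequalities use $a\le5w$, $\frac{72}{125}\log4<0.8$ and $1.2\le e^{0.2L}$. ∎

**Further directions for research:**

1) With the cost $|E|$, the argument of (2) finds a matching of size at least $q^2/n$ without solving a linear program. Is there an equally simple rule, not using $x$, that attains the full bound of Theorem 1?

2) Theorem 2 determines the largest covering number, given $m$, $n$ and $z\le w$, to within a factor of 12. We have not tried to optimize this factor. What is the correct constant in front of $\sqrt{nw\log(m/\sqrt{nw})}$ when the logarithm tends to infinity but is $o(n/w)$?

## References

[AAZ] G. Anegg, H. Angelidakis, R. Zenklusen, Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture, arXiv:2009.00697 (2020).

[AEL] R. Aharoni, P. Erdős, N. Linial, Dual integer linear programs and the relationship between their optima, Proc. 17th ACM Symposium on Theory of Computing (1985), 476-483. Journal version: Optima of dual integer linear programs, Combinatorica 8 (1988), 13-20.

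[BJS] M. Bucić, V. Jain, V. Sivashankar, Intersecting hypergraphs with large cover number, arXiv:2503.14918 (2025).

[BS] C. Berge, M. Simonovits, The coloring numbers of the direct product of two hypergraphs, in: Hypergraph Seminar, Lecture Notes in Math. 411, Springer (1974), 21-33.

[HKT] M. M. Halldórsson, J. Kratochvíl, J. A. Telle, Independent sets with domination constraints, Discrete Appl. Math. 99 (2000), 39-54.

[I] Sharp bounds for piercing $d$-intervals, preprint, arXiv:2612.43965.

[KS] S. G. Kolliopoulos, C. Stein, Approximating disjoint-path problems using greedy algorithms and packing integer programs, Proc. 6th IPCO (1998), 153-168.

[Lo] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (1975), 383-390.

[STY] S. Sakai, M. Togasaki, K. Yamazaki, A note on greedy algorithms for the maximum weighted independent set problem, Discrete Appl. Math. 126 (2003), 313-322.
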